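# A Characterization of the Traces of Closed Monotone Maps on Separable Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

A single-valued, everywhere defined monotone map on $\mathbb{R}^n$ with closed graph is maximal monotone and continuous. We ask what remains of this in a separable Banach space $X$ when the graph is closed in the norm topologies. Let $Y$ be a complemented subspace of infinite codimension. If $X^*$ is separable, then $T:Y\to Y^*$ is the trace on $Y$ of such a map on $X$ if and only if $T$ is monotone and Borel measurable. If $(X/Y)^*$ is not separable, then every monotone $T:Y\to Y^*$ is a trace. In particular, Löhne's characterization of maximal monotonicity, read with norm-closed graphs, fails in every infinite-dimensional separable Banach space, even for bounded, cyclically monotone maps defined everywhere.

**Mathematics Subject Classification (2020):** 47H05, 46B20, 54H05.

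**Key words:** monotone operators, closed graph, maximal monotone, Borel maps, property (Q).

## 1 Introduction

By a theorem of Löhne [9], maximal monotonicity of $M:\mathbb{R}^n\rightrightarrows\mathbb{R}^n$ amounts to five conditions:

(i) monotonicity;

(ii) near convexity of the domain;

(iii) convexity of the values;

(iv) $(M(x))_\infty=N_{\operatorname{cl}\operatorname{dom}M}(x)$ for $x\in\operatorname{dom}M$;

(v) closedness of the graph.

If $M$ is single-valued and defined everywhere, then (ii) to (iv) are automatic. So (i) and (v) alone give maximality, and with it continuity.

Voisei [14] extended the theorem to operators on a Banach space $X$ whose domain has nonempty relative interior (compare also [4]). He replaces (v) by conditions such as demiclosedness, which involves the weak\* topology. His method is to pass to the *traces*
$$M_Y(y):=M(y)|_Y\qquad(y\in Y)$$
on subspaces $Y\subset X$, and demiclosedness is inherited by traces [14, Proposition 7]. What do traces inherit from condition (v) itself, that is, from closedness in the norm topologies?

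We answer this for single-valued, everywhere defined monotone maps with closed graph on a separable space $X$. Their traces on a finite-dimensional subspace are exactly

- the continuous monotone maps, if $\dim X<\infty$;
- the Borel monotone maps, if $\dim X=\infty$ and $X^*$ is separable;
- all monotone maps, if $X^*$ is not separable.

The first case follows from [9]. The other two are contained in Theorem 3.5, which also treats infinite-dimensional complemented subspaces of infinite codimension. The assumption on the codimension cannot be dropped (Proposition 3.6). It follows that closed monotone maps detect both finite dimensionality of $X$ and separability of $X^*$, and that their Baire class admits no bound (Corollary 3.7).

The closest earlier result is the recent construction of nonconvex Chebyshev sets in Hilbert spaces [10]. The metric projection onto such a set is monotone and has a closed graph. It is not maximal, because its range is closed and nonconvex. Thus the mere failure of Löhne's theorem for everywhere defined maps on Hilbert space follows from [10]. The description of the traces and the passage to arbitrary separable spaces appear to be new, and our proofs do not use [10].

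Our main tool is a convex function with exactly one subgradient of norm one at every nonzero point. It is a relative of the distance functions of Klee caverns [3]. The idea of removing ambiguities inductively by means of new directions goes back to Johnson [7], with corrections in [6]. We also use null sets in the manner of Aronszajn [2].

## 2 Preliminaries

All Banach spaces are real. A *map* is single-valued and defined on the whole space. It is *closed* if its graph is closed in the product of the norm topologies, and *bounded* if its range is bounded. A map $M:X\to X^*$ is *cyclically monotone* if
$$\sum_{i=1}^k\langle x_{i+1}-x_i,M(x_i)\rangle\le0\qquad\text{whenever }x_{k+1}=x_1,$$
and *monotone* if this holds for $k=2$. Maximality always refers to set-valued monotone extensions. We write $t^+:=\max\{t,0\}$.

The first result we need is due to Rockafellar [12].

**Proposition 2.1** *Every monotone map from a Banach space to its dual is locally bounded.*

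Consequently, if $x_k\to x$ and $p$ is a weak\* cluster point of $(M(x_k))$, then $\operatorname{gph}M\cup\{(x,p)\}$ is monotone. So a maximal monotone map is norm-to-weak\* continuous.

We also need two theorems of Lusin and Souslin [8, Theorems 13.7 and 14.12].

**Proposition 2.2** *Every Borel subset of a Polish space is the image of a closed subset of $\mathbb{N}^{\mathbb{N}}$ under a continuous injection. A map between Polish spaces is Borel if and only if its graph is Borel.*

Let $Z$ be an infinite-dimensional separable Banach space. After a standard equivalent renorming, the dual norm is strictly convex. Let $B$ be the closed unit ball of $Z^*$, let $S$ be the unit sphere and put $U:=B\setminus S$. Unless the norm is mentioned, $B$ carries the weak\* topology, in which it is compact and metrizable. Every point of $S$ is extreme in $B$, so Milman's theorem [11, Proposition 1.5] gives
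$$S\cap\operatorname{cl}\operatorname{co}C\subset C\qquad\text{for compact }C\subset B.\tag{1}$$

An *affine* function on $Z^*$ is one of the form $\langle z,\cdot\rangle+\alpha$ with *slope* $z\in Z$. We call $g:B\to\mathbb{R}$ *admissible* if it is convex and continuous and has a Gâteaux derivative $\nabla g(q)\in Z$ at each $q\in U$. The *cell* of $q\in U$ is the compact convex set
$$F_g(q):=\{p\in B\mid g(p)=g(q)+\langle\nabla g(q),p-q\rangle\}.$$
The tangent at $q$ is the only affine minorant of $g$ that touches $g$ at $q$. Hence a cell is the cell of each of its points in $U$.

A compact set $E$ with $0\in E\subset B$ is a *marking* for $g$ if, for every cell $F$ that meets $E$,
$$F\cap E\cap S\quad\text{is empty if }0\in F,\text{ and is a singleton if }0\notin F.$$

## 3 Results

We keep the notation $Z,B,S,U$. The first lemma raises $g$ away from a marking, so that the marked cells lose their unmarked points on the sphere. It then marks the new cells that meet a given smaller ball.

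**Lemma 3.1** *Let $g$ be admissible, let $E$ be a marking for $g$ and let $0<r<1$. There are an admissible function $\tilde g\ge g$ and a marking $\tilde E\supset E\cup rB$ for $\tilde g$ such that $\tilde g=g$ on $E$, and $F\cap S\subset E$ for every cell $F$ of $\tilde g$ that meets $E$.*

**Proof.** (A) *A covering.* Let $\mathcal{A}$ be the set of affine functions $a$ with $a<g$ on $E$, and put
$$W:=\{p\in B\mid a(p)>g(p)\text{ for some }a\in\mathcal{A}\}.$$
This set is open in $B$ and disjoint from $E$. Every cell $F$ of $g$ satisfies
$$F\setminus W\subset\operatorname{cl}\operatorname{co}(F\cap E).\tag{2}$$
Indeed, let $\ell$ be the tangent defining $F$ and let $p\in F\setminus\operatorname{cl}\operatorname{co}(F\cap E)$. Choose an affine $b$ with $b(p)>0$ and $b<0$ on $F\cap E$. The function $g-\ell$ is positive on the compact set $E\cap\{b\ge0\}$. Hence $\ell+\varepsilon b\in\mathcal{A}$ for small $\varepsilon>0$, and $p\in W$.

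We claim that there are $a_j\in\mathcal{A}$ and $\delta_j>0$ $(j\in\mathbb{N})$ such that the slopes $z_j$ of the $a_j$ are linearly independent and
$$W=\bigcup_j\{a_j-\delta_j>g\},\qquad\varepsilon_N:=\sup_{j>N}\max_B\,(a_j-g)^+\longrightarrow0.\tag{3}$$
Let $p\in W$ and $n\in\mathbb{N}$. Take $a\in\mathcal{A}$ with $a(p)>g(p)$, and $\theta\in(0,1)$ with $\theta\max_B(a-g)<1/n$. Take an affine minorant $\ell$ of $g$ with $(g-\ell)(p)<\theta(a-g)(p)$. Then $a':=(1-\theta)\ell+\theta a$ belongs to $\mathcal{A}$, exceeds $g$ at $p$, and satisfies $a'<g+1/n$ on $B$.

Write $W$ as a union of compact sets $L_n$. For each $n$, cover $L_n$ by a nonempty finite family of sets $\{a'-\delta>g\}$ with $\delta>0$, $a'\in\mathcal{A}$ and $a'<g+1/n$. Enumerating these families gives (3). The requirements on each family are strict inequalities on compact sets, so they survive small changes of the slopes. Since $\dim Z=\infty$, the slopes can be made independent one after another.

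(B) *The function $\tilde g$.* Let $h_N(p)$ be the unique real number $t$ with
$$\sum_{j\le N}\delta_j^{-2}\big((a_j(p)-t)^+\big)^2=1.\tag{4}$$
The epigraph of $h_N$ is the set on which this sum is at most $1$, so $h_N$ is convex. By the implicit function theorem, $h_N$ is a $C^1$ function of $a_1,\dots,a_N$. Moreover,
$$h_N\le h_{N+1},\qquad\max_{j\le N}(a_j-\delta_j)\le h_N<\max_{j\le N}a_j.$$
On $B$ define the convex functions
$$\tilde g:=\max\{g,\sup_Nh_N\},\qquad\bar g_N:=\max\{g,\sup_{j>N}a_j\}\le g+\varepsilon_N.$$
For $t\ge\bar g_N(p)$ the terms $(a_j(p)-t)^+$ with $j>N$ vanish. Therefore
$$\max\{g,h_N\}\le\tilde g\le\max\{\bar g_N,h_N\}.\tag{5}$$
So $\tilde g$ is a uniform limit of continuous functions. We have $\tilde g>g$ on $W$ and $\tilde g=g$ on $B\setminus W\supset E$.

The open subsets $V_N:=\{h_N>g+\varepsilon_N\}$ of $B$ increase to $W$, and
$$\tilde g=h_N>a_j\quad\text{on }V_N\quad\text{for all }j>N.\tag{6}$$
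Hence $\tilde g$ has a derivative in $Z$ at every point of $U\cap W$.

Now let $q\in U\setminus W$. Then $h_N(q)<g(q)=\bar g_N(q)$, so $\tilde g\le\bar g_N$ near $q$ by (5). For $v\in Z^*$ and $\tau>0$ with $q+\tau v\in B$, convexity of $\bar g_N$ gives
$$\lim_{t\searrow0}\frac{\tilde g(q+tv)-\tilde g(q)}{t}\le\frac{g(q+\tau v)+\varepsilon_N-g(q)}{\tau}.$$
Let $N\to\infty$ and then $\tau\to0$. Together with $\tilde g\ge g$, this shows that $\tilde g$ has the derivative $\nabla g(q)$ at $q$. Thus $\tilde g$ is admissible, and
$$F_{\tilde g}(q)=F_g(q)\setminus W\qquad(q\in U\setminus W).\tag{7}$$

To find the other cells, consider the continuous functions $\sigma_j:=(a_j-\tilde g)^+$ and put $\sigma:=(\sigma_j)_j$. Outside $W$ we have $\sigma=0$. At points of $W$, the sequence $\sigma$ has finite support and $\sum_j\delta_j^{-2}\sigma_j^2=1$, by (4) and (6).

Fix $q\in U\cap W$ and put $\mu_j:=\delta_j^{-2}\sigma_j(q)$. For $p\in B$ the Cauchy–Schwarz inequality yields
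$$\sum_j\mu_j\big(a_j(p)-\tilde g(p)\big)\le\sum_j\delta_j^{-2}\sigma_j(q)\sigma_j(p)\le1,$$
with equality throughout if and only if $\sigma(p)=\sigma(q)$. So $(\sum_j\mu_ja_j-1)/\sum_j\mu_j$ is the tangent of $\tilde g$ at $q$, and
$$F_{\tilde g}(q)=\{p\in B\mid\sigma(p)=\sigma(q)\}\subset W\qquad(q\in U\cap W).\tag{8}$$
In particular, distinct cells of type (8) are disjoint.

(C) *A segment to the sphere in each new cell.* The compact set
$$K_n:=\{p\in B\mid\sigma_j(p)\ge1/n\text{ for some }j\le n\}\subset W$$
lies in some $V_N$. The weak\* compact set $(B\setminus V_N)-K_n$ does not contain $0$. Hence it misses $Z_n^\perp$ for some finite-dimensional subspace $Z_n\subset Z$, which we enlarge to contain $z_1,\dots,z_N$. On $V_N$, the sequence $\sigma$ depends only on $a_1,\dots,a_N$. Therefore
$$q\in K_n,\quad p\in B,\quad p-q\in Z_n^\perp\quad\Longrightarrow\quad\sigma(p)=\sigma(q).\tag{9}$$

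We may assume that the $Z_n$ increase and have dense union. The unit spheres of the spaces $Z_n^\perp$ are nested and path connected. So there is a norm-continuous path $\gamma:[1,\infty)\to S$ with $\gamma([n,n+1])\subset Z_{n+1}^\perp$ for all $n$. It tends weak\* to $0$ at infinity.

Let $\mathcal{P}$ be the family of cells of type (8) that meet $rB$. For $F\in\mathcal{P}$ let $\sigma(F)$ be the value of $\sigma$ on $F$. Let $m(F)\in rB$ be the point of least norm in $F$, which is unique by strict convexity. Put
$$\nu(F):=\sum_{j:\,\sigma_j(F)>0}\Big(j+\frac1{\sigma_j(F)}\Big),\qquad I(F):=B\cap\{m(F)+\lambda\gamma(\nu(F))\mid\lambda\ge0\}.$$
If $n\le\nu(F)\le n+1$, then $m(F)\in K_{n+1}$. Hence $I(F)\subset F$ by (9). The segment $I(F)$ meets $S$ exactly once. Define
$$\tilde E:=E\cup rB\cup\bigcup_{F\in\mathcal{P}}I(F).$$

(D) *The set $\tilde E$ is compact.* Suppose that points $m(F_i)+\lambda_i\gamma(\nu(F_i))\in I(F_i)$ converge to $p$. Since $0\le\lambda_i\le2$, we may assume $\lambda_i\to\lambda$ and $m(F_i)\to m\in rB$. If $(\nu(F_i))$ is unbounded, then $p=m\in rB$.

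Otherwise we may assume that all $\sigma(F_i)$ have the same finite support $J$, on which they are bounded away from $0$. By continuity of each $\sigma_j$, the sequence $\sigma(m)$ also has support $J$. Thus $m\in W$, the cell $F:=F_{\tilde g}(m)$ belongs to $\mathcal{P}$, and
$$\sigma(F_i)\to\sigma(F),\qquad\nu(F_i)\to\nu(F).$$
It suffices to prove $m=m(F)$, for then $p\in I(F)$.

Choose $N$ with $m(F)\in V_N$, so that $J\subset\{1,\dots,N\}$. Let $e_1,\dots,e_N\in Z^*$ be biorthogonal to $z_1,\dots,z_N$, and put
$$q_i:=m(F)+\sum_{j\in J}\big(\sigma_j(F_i)-\sigma_j(F)\big)e_j.$$
Then $q_i\to m(F)$ in norm. Since $\|m(F)\|<1$, we have $q_i\in V_N$ for large $i$. With $t:=h_N(m(F))$ we get $(a_j(q_i)-t)^+=\sigma_j(F_i)$ for all $j\le N$. Hence $h_N(q_i)=t$ by (4), and $q_i\in F_i$ by (6) and (8). It follows that
$$\|m\|\le\liminf_i\|m(F_i)\|\le\lim_i\|q_i\|=\|m(F)\|,$$
so $m=m(F)$.

(E) *The set $\tilde E$ is a marking.* A cell $F$ of type (8) misses $E$, and in particular $0\notin F$. If it meets $\tilde E$, then $F\in\mathcal{P}$, and $F\cap\tilde E\cap S=I(F)\cap S$ is a singleton.

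Consider a cell $\tilde F=F\setminus W$ of type (7). By (2), the cell $F$ of $g$ meets $E$. By (1) and (2),
$$\tilde F\cap S=F\cap E\cap S\subset E.$$
Moreover, $0\in\tilde F$ if and only if $0\in F$. Since $E$ is a marking for $g$, the remaining assertions follow. □

Iteration of the lemma produces our main tool.

**Proposition 3.2** *There is a continuous convex function $f$ on $Z$ with $\frac12\|z\|\le f(z)\le\|z\|$ for all $z$, such that $\partial f(0)\cap S=\emptyset$ and $\partial f(z)\cap S$ is a singleton $\{u(z)\}$ for every $z\ne0$.*

**Proof.** The set $E_0:=\frac12B$ is a marking for $g_0:=0$. Obtain $(g_{k+1},E_{k+1})$ from $(g_k,E_k)$ by Lemma 3.1 with $r=1-2^{-k-2}$. Then $g:=\sup_kg_k:B\to[0,\infty]$ is convex and lower semicontinuous, and $g=g_k$ on $E_k$. Put
$$f(z):=\max_{p\in B}\big(\langle z,p\rangle-g(p)\big).$$
The bounds on $f$ hold because $g\ge0$ and $g=0$ on $\frac12B$. By conjugate duality, $\partial f(z)$ is the nonempty convex set of maximizers.

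If $\partial f(z)\subset S$, then $z\ne0$, and $\partial f(z)$ is a singleton by strict convexity.

Otherwise choose $q\in\partial f(z)\cap U$ and $k$ such that $q$ lies in the norm interior of $E_k$. As $g=g_{k+1}$ on $E_k$, the function $\ell:=\langle z,\cdot\rangle-f(z)$ is the tangent of $g_{k+1}$ at $q$. Let $F:=F_{g_{k+1}}(q)$. From $\ell\le g_{k+1}\le g$ we obtain
$$F\cap E_k\subset\partial f(z)\subset F.$$
Lemma 3.1 gives $F\cap S\subset E_k$. Hence $\partial f(z)\cap S=F\cap E_{k+1}\cap S$. This set is empty if $0\in F$ and a singleton otherwise. Finally, $0\in F$ is equivalent to $0\in\partial f(z)$, that is, to $z=0$. □

Next we smooth a monotone map by adding one variable. No measurability is assumed.

**Lemma 3.3** *Let $Y\ne\{0\}$ be a separable Banach space and let $T:Y\to Y^*$ be monotone. Let $(v_n)$ be dense in the unit sphere of $Y$, and put $\xi:=\sum_n2^{-n}\omega_nv_n$, where the $\omega_n$ are independent and uniformly distributed on $[-1,1]$. Then*
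$$\langle v,P(y,s)\rangle:=\mathbb{E}\langle v,T(y+s\xi)\rangle\quad(v\in Y),\qquad\beta(y,s):=\mathbb{E}\langle\xi,T(y+s\xi)\rangle$$
*define $P(y,s)\in Y^*$ and $\beta(y,s)\ge0$ for $y\in Y$ and $s\ge0$. We have $P(y,0)=T(y)$ and $\beta(y,0)=0$. On $Y\times(0,\infty)$, the map $P$ is norm-to-weak\* continuous and $\beta$ is continuous.*

**Proof.** The set $D_n$ of discontinuity points of $\langle v_n,T(\cdot)\rangle$ is an $F_\sigma$ set. If $y_k\to y$ and $\lambda>0$, then monotonicity and Proposition 2.1 give
$$\langle v_n,T(y-\lambda v_n)\rangle\le\liminf_k\langle v_n,T(y_k)\rangle\le\limsup_k\langle v_n,T(y_k)\rangle\le\langle v_n,T(y+\lambda v_n)\rangle.$$
So if $y\in D_n$, the nondecreasing function $\lambda\mapsto\langle v_n,T(y+\lambda v_n)\rangle$ jumps at $0$. Thus $D_n$ meets each line parallel to $v_n$ in a countable set. By Fubini's theorem, for fixed $y$ and $s>0$ we have $y+s\xi\notin\bigcup_nD_n$ almost surely.

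At every point outside $\bigcup_nD_n$, the locally bounded map $T$ is norm-to-weak\* continuous. Moreover, $\xi$ has compact range and $T$ is bounded on compact sets. Hence, for $s>0$, the integrands are bounded and almost everywhere continuous, and dominated convergence gives the continuity assertions.

The values at $s=0$ follow from $\mathbb{E}\xi=0$. For the same reason, $\beta(y,s)=\mathbb{E}\langle\xi,T(y+s\xi)-T(y)\rangle\ge0$. □

The next lemma combines the two constructions and reduces our question to a topological one.

**Lemma 3.4** *Let a separable Banach space $X=Y\oplus Z$ be the direct sum of closed subspaces with $Y\ne\{0\}$ and $\dim Z=\infty$. For a monotone map $T:Y\to Y^*$ the following are equivalent:*

(a) *$T=M_Y$ for some closed monotone map $M:X\to X^*$;*

(b) *there is a bounded map $c:Y\to Z^*$ such that $y\mapsto(T(y),c(y))$ is closed.*

*In this case $M$ can be chosen so that it is bounded if $T$ is, and cyclically monotone if $T$ is.*

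**Proof.** Identify $X^*$ with $Y^*\times Z^*$, and renorm $Z$ as in Section 2.

Assume (a). Proposition 2.1 and a partition of unity give a continuous function $\rho:Y\to[1,\infty)$ with $\|M(y)\|\le\rho(y)$. Then $c(y):=M(y)|_Z/\rho(y)$ satisfies (b).

Assume (b). Take $f,u$ from Proposition 3.2 and $P,\beta$ from Lemma 3.3. After scaling, $c$ takes values in $\frac12B\subset\partial f(0)$. Define
$$M(y,z):=\begin{cases}\big(P(y,f(z)),\ (1+\beta(y,f(z)))\,u(z)\big)&\text{if }z\ne0,\\ \big(T(y),c(y)\big)&\text{if }z=0.\end{cases}$$
Then $M_Y=T$, and $M$ is bounded if $T$ is.

Let $x=(y,z)$, $x'=(y',z')$, $s=f(z)$ and $s'=f(z')$. In both cases of the definition, $M(x)=(P(y,s),(1+\beta(y,s))w)$ for some $w\in\partial f(z)$. Since $\beta\ge0$,
$$\begin{aligned}\langle x'-x,M(x)\rangle&\le\langle y'-y,P(y,s)\rangle+(1+\beta(y,s))(s'-s)\\&=\mathbb{E}\big\langle(y'+s'\xi)-(y+s\xi),\,T(y+s\xi)\big\rangle+s'-s.\end{aligned}$$
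Summing over cycles shows that $M$ is monotone, and cyclically monotone if $T$ is.

To prove closedness, let $(y_k,z_k)\to(y,z)$ and $M(y_k,z_k)\to(y^*,z^*)$ in norm. Passing to a subsequence, we are in one of two cases.

a) All $z_k$ are zero. Then $z=0$, and (b) gives $(y^*,z^*)=M(y,0)$.

b) All $z_k$ are nonzero. Taking norms in the second component gives $1+\beta(y_k,f(z_k))\to\|z^*\|\ge1$. Hence $u(z_k)\to z^*/\|z^*\|$ in norm, and this limit belongs to $\partial f(z)\cap S$. By Proposition 3.2, $z\ne0$ and $z^*=\|z^*\|u(z)$. Since $f(z)>0$, Lemma 3.3 yields $y^*=P(y,f(z))$ and $\|z^*\|=1+\beta(y,f(z))$. So $(y^*,z^*)=M(y,z)$. □

We can now prove the main result.

**Theorem 3.5** *Let $X$ be a separable Banach space, let $Y\ne\{0\}$ be a complemented subspace of infinite codimension, and let $T:Y\to Y^*$ be a map.*

(a) *If $X^*$ is separable, then $T$ is the trace of a closed monotone map $M:X\to X^*$ if and only if $T$ is monotone and Borel.*

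(b) *If $(X/Y)^*$ is not separable, then $T$ is such a trace if and only if $T$ is monotone.*

*In both cases $M$ can be chosen so that it is bounded if $T$ is, and cyclically monotone if $T$ is.*

**Proof.** Write $X=Y\oplus Z$. Traces of monotone maps are monotone. If $X^*$ is separable, a closed map $X\to X^*$ is Borel by Proposition 2.2, and so is its trace. For sufficiency we construct the map $c$ of Lemma 3.4.

(A) Let $X^*$ be separable and let $T$ be monotone and Borel. By Proposition 2.2 there are a closed set $C\subset\mathbb{N}^{\mathbb{N}}$ and a continuous bijection $\varphi:C\to\operatorname{gph}T$. Choose unit vectors $p_n\in Z^*$ at mutual distances at least $\frac12$, and put
$$\iota(\alpha):=\sum_{i\ge1}8^{-i}p_{\alpha(i)}\qquad(\alpha\in\mathbb{N}^{\mathbb{N}}).$$
If $\alpha$ and $\alpha'$ first differ at $i$, then
$$\tfrac3{14}\,8^{-i}\le\|\iota(\alpha)-\iota(\alpha')\|\le3\cdot8^{-i}.$$
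Hence $\iota$ is a homeomorphism onto a bounded norm-closed set. Define $c(y):=\iota(\varphi^{-1}(y,T(y)))$.

Suppose that $(y_k,T(y_k),c(y_k))\to(y,y^*,z^*)$. Then $\varphi^{-1}(y_k,T(y_k))$ converges to some $\alpha\in C$ with $\iota(\alpha)=z^*$. By continuity, $\varphi(\alpha)=(y,y^*)$. Thus $y^*=T(y)$ and $z^*=c(y)$.

(B) Let $Z^*\cong(X/Y)^*$ be nonseparable. Then, for some $\delta>0$, the ball $B$ contains a set $\Gamma$ of cardinality $2^{\aleph_0}$ whose points have mutual distances greater than $\delta$. This is classical (compare [13]), and we recall the argument.

Nonseparability gives an uncountable set $A\subset B$ with mutual distances greater than some $\delta$. After discarding countably many points, $A$ has no weak\* isolated point. The relation $\|p-q\|>\delta$ is weak\* open. So every open subset of $B$ that meets $A$ contains the closures of two open sets meeting $A$, such that points from different closures are more than $\delta$ apart. Iterate this splitting. By compactness, we can choose a point in the intersection along each branch of the resulting binary tree.

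Now let $c:Y\to\Gamma$ be any injection. If $(c(y_k))$ converges, then $(y_k)$ is eventually constant. So $y\mapsto(T(y),c(y))$ is closed, whatever $T$ is. □

The conclusion fails for every subspace of finite codimension other than $\{0\}$.

**Proposition 3.6** *Let $Y$ be a closed subspace of finite codimension in a Banach space $X$, and let $0\ne y^*\in Y^*$. The Borel monotone map $T(y):=\operatorname{sign}(\langle y,y^*\rangle)\,y^*$ is not the trace of a closed monotone map $M:X\to X^*$.*

**Proof.** Suppose that $T=M_Y$. Choose $\rho,\kappa>0$ with $\|M(x)\|\le\kappa$ for $\|x\|\le\rho$, and put $L:=\ker y^*$. For $h\in L$ we have $\langle h,M(h)\rangle=0$. So, if $\|h\|,\|x\|\le\rho$, monotonicity gives
$$\langle h,M(x)\rangle\le\langle x,M(x)-M(h)\rangle\le2\kappa\|x\|.$$
Hence $\operatorname{dist}(M(x),L^\perp)\le2\kappa\|x\|/\rho$. Since $L^\perp\subset X^*$ is finite-dimensional, $(M(x_k))$ is relatively norm compact whenever $x_k\to0$. Being closed, $M$ is therefore continuous at $0$. But $T$ is not. □

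We return to conditions (i) to (v), all of which hold for a closed monotone map.

**Corollary 3.7** *Let $X$ be a separable Banach space.*

(a) *Every closed monotone map $X\to X^*$ is maximal monotone if and only if $\dim X<\infty$.*

(b) *The function $\langle v,M(\cdot)\rangle$ is Borel for every closed monotone map $M:X\to X^*$ and every $v\in X$ if and only if $X^*$ is separable.*

(c) *If $\dim X=\infty$, then for every countable ordinal $\alpha$ one of these functions fails to be of Baire class $\alpha$.*

*All counterexamples can be chosen bounded and cyclically monotone.*

**Proof.** Sufficiency follows from [9, Theorem 3.4] in (a) and from Proposition 2.2 in (b).

Let $\dim X=\infty$ and identify a two-dimensional subspace $Y$ with $\mathbb{R}^2$. For $A\subset\mathbb{R}$ put
$$T_A(y_1,y_2):=\begin{cases}(1,0)&\text{if }y_1>0,\text{ or if }y_1=0\text{ and }y_2\in A,\\(0,0)&\text{otherwise.}\end{cases}$$
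This is a selection of the subdifferential of $y\mapsto y_1^+$, so it is bounded and cyclically monotone. By Theorem 3.5 it is the trace of a bounded, cyclically monotone, closed map $M$, provided that $A$ is Borel or $X^*$ is nonseparable.

Since $T_A$ is discontinuous, $M$ is not norm-to-weak\* continuous, and hence not maximal. This proves (a). For $v=(1,0)$, the restriction of $\langle v,M(\cdot)\rangle$ to the line $y_1=0$ in $Y$ is the characteristic function of $A$. A non-Borel set $A$ proves (b), and Borel sets of arbitrarily high class [8, Theorem 22.4] prove (c). □

These maps also fail Cesari's property (Q), formulated with weak\* closed convex hulls as in [4], because for a locally bounded map that property implies norm-to-weak\* continuity. So [9, Lemma 3.2], with this reading of (Q), holds in no infinite-dimensional separable space.

Finally, let $\pi$ be a quotient map from a Banach space onto an infinite-dimensional separable space, and let $M$ be a counterexample to (a) on the latter. Since $\pi^*$ is an isometry, $\pi^*M\pi$ is again closed, monotone and not maximal. This covers all infinite-dimensional dual spaces [1], and in particular the reflexive ones. We leave open whether such maps exist on every infinite-dimensional Banach space.
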